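# Tackling Class Imbalance by Scheduling Alone: Product Formulas of Polylogarithmic Length and Signed Client Schedules for Analytic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Split federated learning (SFL) systems counter class imbalance by scheduling clients according to their label histograms. We ask how far this can go when local training follows the exact gradient flow and the model is the only state kept between rounds. If no single client is balanced, schedules that balance every round need $\Omega(\varepsilon^{-1/2})$ rounds in the worst case to reach excess loss $\varepsilon$, and schedules with nonnegative learning rates need $\Omega(\varepsilon^{-1/4})$. Both barriers disappear when rounds may be skewed and learning rates may be negative. For analytic class losses and a Polyak–Łojasiewicz objective, a schedule fixed in advance needs only $\operatorname{polylog}(1/\varepsilon)$ single-client rounds, provided that the histograms linearly span the target distribution. This follows from our main theorem, which concerns splitting methods in general. The exponential of a sum of operators with given norm bounds can be approximated within $\varepsilon$ by a product of $\operatorname{polylog}(1/\varepsilon)$ exponentials of the summands, with real coefficients that do not depend on the operators. The best earlier bound known to us is $\exp(O(\sqrt{\ln(1/\varepsilon)}))$. Our exponents are large, so the results are asymptotic.**

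***Index Terms*—Split federated learning, client scheduling, class imbalance, product formulas, splitting methods.**

## I. Introduction

Federated learning [2] and SFL [3] train a common model on clients whose label distributions can differ widely. The simplest remedy available to the server is to decide who trains and when. Xie *et al.* [1] give a convergence bound for wireless SFL that grows with the skewness of each round's cohort, and they trade this skewness against latency. Related class-aware rules appear in [4], [5]. This raises a basic question: *can scheduling from label histograms alone remove the cost of class imbalance?*

Work on cyclic participation, sequential training and data ordering gives a partial answer. Under strong convexity or related conditions, the heterogeneity error after $R$ rounds can be made roughly $R^{-2}$ [6]–[8]. This order is optimal for permutations with a constant step size [9]. Exponentially convergent orders exist in one dimension, but they depend on the losses [10]. Linear convergence is available by other means, such as control variates [11] or a single gradient step on a balanced cohort. Exact splitting of three or more terms without extra state is impossible for frugal resolvent methods [12].

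Passing a model from client to client composes gradient flows, so a schedule is a splitting method, or product formula [13]. This viewpoint has also been applied to stochastic gradient descent [14]. With positive times, the second order of Strang's formula [15] cannot be improved [16], [17]. With negative times every order is attainable, but the recursions of Suzuki and Yoshida [17], [18] have length exponential in the order. Optimizing the order gives $\exp(O(\sqrt{\ln(1/\varepsilon)}))$ factors for accuracy $\varepsilon$ [19]. The polylogarithmic methods known to us need further resources: ancillary registers [20], linear combinations of products [21], or knowledge of the matrices in a fixed dimension [22].

We show that a single product with real coefficients suffices. The contributions are as follows.

- **Limits of conventional schedules.** In the gradient-flow model, when the target is a mixture of the histograms but equals none of them, we determine the round complexity of balanced schedules and of nonnegative learning rates up to a logarithm (Theorem 1).
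- **Short product formulas.** We construct universal real product formulas of polylogarithmic length in every Banach algebra (Theorem 2). In particular, product formulas simulate sums of bounded Hamiltonians at a cost nearly linear in time and polylogarithmic in precision (Corollary 1).
- **Signed schedules.** For analytic losses with exact gradients, scheduling alone matches the dependence on $\varepsilon$ of centralized gradient descent up to polylogarithmic factors (Theorem 3). The target need only lie in the linear span of the histograms, so the fastest spanning clients suffice (Corollary 2).

Section II describes the model and Section III gives the barriers. Section IV constructs the formulas and schedules, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model and Learning Mechanism

There are $U$ clients and $Q$ classes. Client $u$ has a label histogram $\boldsymbol a_u$, which is a probability vector in $\mathbb R^Q$, and a loss $L_u$ on $\mathbb R^D$. Class $q$ has a loss $L_q$. For a target distribution $\boldsymbol\pi$, such as the uniform one, the objective is

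$$L(\boldsymbol w)=\sum_{q=1}^Q\pi_qL_q(\boldsymbol w),\qquad L^*=\inf L>-\infty .$$

### A. Training by Scheduling

Let $\Phi_u^t$ and $\Phi^t$ be the time-$t$ flows of $-\nabla L_u$ and $-\nabla L$. The map $\Phi_u^t$ is the limit of $J$ local gradient steps with learning rate $t/J$ as $J\to\infty$. Both parts of the split model use the same rate, so the cut layer does not affect the iterates.

In round $i$, the server picks a probability vector $(\lambda_{u,i})_u$, whose support is the cohort, and a time $t_i\in[-1,1]$. It then sets

$$\boldsymbol w_{i+1}=\sum_u\lambda_{u,i}\,\Phi_u^{t_i}(\boldsymbol w_i).\tag{1}$$

We distinguish three classes of schedules.

1) A schedule is **balanced** if every round has zero skewness, that is, $\sum_u\lambda_{u,i}\boldsymbol a_u=\boldsymbol\pi$.

2) It is **forward** if every $t_i\ge0$.

3) It is **signed** if neither restriction is imposed.

### B. Latency Model

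A client that trains alone can use the whole band. Let $T_u$ be the time it then needs for one gradient evaluation at its best cut layer, including transmissions. We treat $T_u$ as fixed. Section IV-B gives a version of our schedule with logarithmically many gradient evaluations per round, which turns round bounds into latency bounds.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

**Assumption 1.** (Label skew) $L_u=\sum_qa_{u,q}L_q$ for every $u$.

**Assumption 2.** (Analyticity) There are $\Delta>0$ and $0<\rho\le V$ such that $\boldsymbol w_0\in\mathcal K=\{L\le L^*+\Delta\}$ and the following holds. For each $\boldsymbol w\in\mathcal K$, every $\nabla L_q$ extends holomorphically to the complex Euclidean ball $B(\boldsymbol w,\rho)$ and has norm at most $V$ there.

**Assumption 3.** (Polyak–Łojasiewicz condition) For some $0<\mu\le V/\rho$, we have $\|\nabla L\|^2\ge2\mu(L-L^*)$ on $\mathcal K$.

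Assumption 1 is the class-wise similarity assumption of [1] with zero slack. Assumption 2 holds whenever the losses are real analytic and $\mathcal K$ is compact. Examples are least squares, softmax regression and tanh networks, each with weight decay. Assumption 3 is used only where stated.

**Lemma 1.** *Let Assumptions 1 and 2 hold, $0<h\le\rho/(6V)$ and $\delta\le\rho/3$. Suppose that a block of rounds maps every $\boldsymbol w\in\mathcal K$ to within $\delta$ of $\Phi^h(\boldsymbol w)$, and repeat this block from $\boldsymbol w_0$.*

*(i) If $\delta\le h\varepsilon/5$, one of the first $\lceil8\Delta/(h\varepsilon^2)\rceil$ blocks starts at a point with $\|\nabla L\|\le\varepsilon$.*

*(ii) If Assumption 3 holds, $\varepsilon\le\Delta$ and $\delta\le h\sqrt{\mu\varepsilon/12}$, then $L-L^*\le\varepsilon$ after $\lceil\frac2{\mu h}\ln\frac{2\Delta}\varepsilon\rceil$ blocks.*

The proof is in Appendix A.

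### B. Limits of Balanced and Forward Schedules

**Theorem 1.** *Suppose that $\boldsymbol a_u\ne\boldsymbol\pi$ for all $u$. For each class below, there are $c>0$ and a strongly convex instance of dimension at most two, satisfying Assumptions 1–3, on which every schedule of that class satisfies, for all $R\ge1$,*

$$L(\boldsymbol w_R)-L^*\ge\begin{cases}cR^{-2}&\text{(balanced)},\\ cR^{-4}&\text{(forward)},\\ ce^{-2R}&\text{(signed)}.\end{cases}$$

*If $\boldsymbol\pi$ lies in the convex hull of the histograms, then under Assumptions 1–3 excess loss $\varepsilon$ is reached in $O(\varepsilon^{-1/2}\ln\frac1\varepsilon)$ balanced rounds, or in $O(\varepsilon^{-1/4}\ln\frac1\varepsilon)$ forward rounds. If $\boldsymbol\pi$ lies outside the hull, forward schedules have a positive error floor on some instance.*

The proof is in Appendix B. The lower bounds hold even if the scheduler knows the losses. The forward bound is a quantitative counterpart of the Sheng–Suzuki barrier [16], [17], and its mechanism is the quadratic drift familiar from control theory [23].

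### C. Problem Formulation

Fix clients $u_1,\dots,u_M$ and nonzero real numbers $c_j$ with

$$\boldsymbol\pi=\sum_{j=1}^Mc_j\boldsymbol a_{u_j},\qquad\Gamma=\sum_j|c_j|\ge1.\tag{2}$$

If $\boldsymbol\pi$ lies in the span of the histograms, this is possible with $M\le Q$. The vector fields $X_j=-c_j\nabla L_{u_j}$ sum to $-\nabla L$. By Lemma 1, it suffices to approximate the flow of this sum by a short composition of the flows of the $X_j$, using times that do not depend on the fields.

## IV. Product Formulas and Signed Client Scheduling

### A. Product Formulas of Polylogarithmic Length

A **basic curve** is a holomorphic map $G$ from the open unit disc to a complex unital Banach algebra, with $G(0)=1$ and $\|G-1\|\le1/2$. Write $F=G'(0)$. The main example is $G(t)=e^{tY_1}\cdots e^{tY_m}$ with $\sum\|Y_j\|\le1/3$, for which $F=\sum Y_j$.

A **call** is a factor $G(t)^{\pm1}$ with $t$ real, and a **word** is a product of calls. Its length is the number of calls.

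**Theorem 2.** *For every integer $k\ge2$ there are $n=O(k^{520})$, real numbers $\theta_1,\dots,\theta_n\in(-1,1)$ and signs $e_1,\dots,e_n$ such that every basic curve satisfies*

$$\big\|G(\theta_1)^{e_1}\cdots G(\theta_n)^{e_n}-\exp F\big\|\le2^{-k}.\tag{3}$$

The construction uses two auxiliary objects. A **pencil** is a family of words

$$K(h,\sigma)=\prod_jG\big((a_j+b_j\sigma)h\big)^{\pm1},\qquad a_j,b_j\in\mathbb R,$$

such that $K(h,0)=1$ for every basic curve. Its **tangent** is $\Omega_K(h)=\partial_\sigma K(h,0)$. For example, $G(\sigma h)$ has tangent $hF$. Replacing $\sigma$ by $-\sigma$ negates the tangent.

An **expression** $E(h)$ is a finite product of calls $G(ah)^{\pm1}$ and exponentials $\exp\Omega_K(h)$. Its **size** is the number of these calls plus the total length of these pencils. Its **height** is the largest of the numbers $|a|$ and $|a_j|+|b_j|$ that occur.

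The key lemma represents the logarithm of an expression by a pencil that depends very weakly on $\sigma$.

**Lemma 2.** *Let $d>p\ge8$ be integers and $\Lambda\ge1$. Let $E$ be an expression of size $n$ and height at most $A$, with $E(h)=1+O(h^p)$ for every basic curve. There is a pencil $K$ of length at most $128d^9n$, with coefficients independent of the curve, such that*

$$\Omega_K(h)=\log E(h)+O(h^d),\qquad|a_j|+\Lambda^p|b_j|\le8d^2\Lambda A\quad\text{for all }j.\tag{4}$$

The proof is in Appendix C.

We also need one classical formula of fixed order [18]. The word $S(h)=G(h/2)G(-h/2)^{-1}$ satisfies $S(-h)=S(h)^{-1}$, so $\log S(h)$ is odd and equals $hF+O(h^3)$. Suppose the error begins at an odd order $l$. Replace $S(h)$ by $S(xh)S(yh)S(xh)$, where $2x+y=1$ and $2x^l+y^l=0$. This keeps the symmetry and raises the error order to $l+2$, with $|x|,|y|\le2$. Seven such steps give a word

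$$S(h)=e^{hF}+O(h^{17})\tag{5}$$

of length $4374$ and height at most $2^7$.

Put $\nu_m=4^{2^m}$ and $p_m=\nu_m^2$, so that $p_0=16$ and $p_{m+1}=p_m^2$.

> **Algorithm 1** $\textsf{Formula}(G,s,k)$, which approximates $e^{sF}$ within $s^k$ for $0<s\le(2k+2)^{-320}$
>
> 1. If $k=1$, return the empty word.
> 2. Set $E_0(h)=S(h)^{-1}e^{hF}$. Let $r$ be least with $p_r\ge2k+2$.
> 3. For $m=0,\dots,r-1$:
>    - Apply Lemma 2 to $E_m$ with $(p,d,\Lambda)=(p_m,p_{m+1},s^{-1/\nu_m})$. Call the pencil $K_m$ and its tangent $\Omega_m$.
>    - Set $E_{m+1}=e^{-\Omega_m}E_m$ and $G_m(\sigma)=K_m(s,s^{-\nu_m}\sigma)$.
>    - Set $W_m=\textsf{Formula}(G_m,\,s^{\nu_m},\,\lfloor k/\nu_m\rfloor+1)$.
> 4. Return $S(s)W_0\cdots W_{r-1}$, expanding each call to $G_m$ into calls to $G$.

Appendix D analyzes this algorithm and proves Theorem 2.

**Remark 1.** Factoring off successively smaller exponentials is Fer's idea [24], and Lemma 2 uses well-conditioned Richardson extrapolation in the spirit of [21]. The new step is to apply the extrapolation to tangents, where a linear combination can be realized by a product. Because the order is squared at every stage, $K_m$ has length $\nu_m^{O(1)}$, independently of $k$. Exponentiating its tangent is the original problem with $k$ divided by about $\nu_m$. A recursion of this form has polynomial cost.

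**Corollary 1.** *Let $\tau\ge1$ and $0<\varepsilon\le1/2$. There are $O(m\tau\ln^{520}(\tau/\varepsilon))$ indices $j_l$ and real times $t_l$, depending only on $m,\tau,\varepsilon$, such that*

$$\Big\|\prod_le^{-\mathrm it_lH_{j_l}}-e^{-\mathrm i(H_1+\dots+H_m)}\Big\|\le\varepsilon$$

*for all self-adjoint operators $H_1,\dots,H_m$ with $\sum\|H_j\|\le\tau$.*

*Proof:* Let $N=\lceil3\tau\rceil$. Apply Theorem 2 with $Y_j=-\mathrm iH_j/N$ and $k=\lceil\log_2(N/\varepsilon)\rceil$, and repeat the word $N$ times. Each call consists of $m$ exponentials. All factors are unitary, so the errors add. ∎

### B. Signed Client Scheduling

Take $k\ge4$ and the word in (3), padded with zero times so that $n\ge k$. Set $h=\rho/(8\Gamma Vn)$.

We allow two kinds of local update $\varphi_j^t$. In **flow mode**, $\varphi_j^t=\Phi_{u_j}^{c_jt}$, as in (1). In **step mode**, $\varphi_j^t(\boldsymbol z)=\boldsymbol z+tX_j(\boldsymbol z)$ is one gradient step. Its inverse at $\boldsymbol z_0$ is an implicit step, computed by iterating $\boldsymbol z\leftarrow\boldsymbol z_0-tX_j(\boldsymbol z)$.

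> **Algorithm 2** One block of $Mn$ single-client rounds
>
> For $l=1,\dots,n$:
> - If $e_l=1$, apply $\varphi_1^{\theta_lh},\dots,\varphi_M^{\theta_lh}$ in this order.
> - If $e_l=-1$, apply their inverses in the opposite order.

All local times are at most $\Gamma h\le1$ in absolute value.

**Lemma 3.** *Let Assumptions 1 and 2 hold. In either mode, Algorithm 2 maps every $\boldsymbol w\in\mathcal K$ to within $3\rho2^{-k}$ of $\Phi^h(\boldsymbol w)$, even if each round is executed with an error of norm up to $\rho2^{-k}/(Mn)$. In step mode, $O(k+\ln M)$ gradient evaluations per round achieve this accuracy.*

The proof is in Appendix E.

**Theorem 3.** *Let Assumptions 1 and 2 and the representation (2) hold. There is an absolute constant $C$ such that, in either mode, repeating Algorithm 2 with a suitable $k$ achieves the following.*

*(i) Some iterate has $\|\nabla L\|\le\varepsilon$ within*

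$$CM\Big(1+\frac{\Gamma V\Delta}{\rho\varepsilon^2}\Big)\ln^C\Big(3+\frac{\Gamma V}\varepsilon\Big)\ \text{rounds.}$$

*(ii) If Assumption 3 holds and $\varepsilon\le\Delta$, the final iterate has $L-L^*\le\varepsilon$ after at most*

$$CM\,\frac{\Gamma V}{\rho\mu}\,\ln^C\Big(3+\frac\Delta\varepsilon+\frac{\Gamma^2V^2}{\mu\varepsilon}\Big)\ \text{rounds.}$$

*The schedule depends only on $\varepsilon$, the coefficients $c_j$ and the constants in the assumptions.*

*Proof:* Lemma 3 gives $\delta=3\rho2^{-k}\le\rho/3$, and hence $\delta/h=24\Gamma Vn2^{-k}=O(\Gamma V2^{-k/2})$. The conditions of Lemma 1 therefore hold when $k$ is a sufficiently large multiple of the displayed logarithm. Multiply its block counts by $Mn$, and use $1/h=8\Gamma Vn/\rho$ and $n=O(k^{520})$. ∎

**Remark 2.** Label skew serves only to write $L$ as a known combination of few client losses. Theorem 3 also holds for an arbitrary weighted average of $U$ client losses, with $M=U$ and $\Gamma=1$, if those losses satisfy the bounds in Assumption 2.

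### C. Latency-Aware Client Selection

Suppose the histograms span $\boldsymbol\pi$. Let $T^\star$ be the least threshold such that $\boldsymbol\pi\in\operatorname{span}\{\boldsymbol a_u:T_u\le T^\star\}$. It can be found by sorting and Gaussian elimination.

**Corollary 2.** *Under Assumptions 1–3, at most $Q$ clients reach excess loss $\varepsilon$ in step mode in total time $T^\star\operatorname{polylog}(1/\varepsilon)$. The constant factor depends on $Q$, $\Gamma$ and the constants in the assumptions. On some instance satisfying these assumptions, no schedule that uses only clients with $T_u<T^\star$ converges to the optimum.*

*Proof:* Choose (2) among the clients with $T_u\le T^\star$, and apply Theorem 3 and Lemma 3. For the converse, take $\boldsymbol b$ orthogonal to all histograms with $T_u<T^\star$ and with $\langle\boldsymbol b,\boldsymbol\pi\rangle=1$. Let $L_q(z)=z^2/2-b_qz$ and $z_0=0$. These clients never move the model, while the optimum is $z=1$. ∎

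## V. Conclusion

In the gradient-flow model with no balanced client, balanced rounds and nonnegative learning rates each force a round complexity polynomial in $1/\varepsilon$. For analytic losses with a Polyak–Łojasiewicz objective and spanning histograms, signed schedules reduce it to $\ln^{\Theta(1)}(1/\varepsilon)$. The reason is that real product formulas can reach accuracy $\varepsilon$ with polylogarithmically many factors.

We have not optimized the exponents, and the construction is far too long for practical use. The optimal exponent remains open, as does the effect of stochastic gradients or nonanalytic losses.

## Appendix

### A. Proof of Lemma 1

Let $\boldsymbol w\in\mathcal K$ and $g=\|\nabla L(\boldsymbol w)\|$. By Cauchy's estimate, $\nabla L$ is $\beta$-Lipschitz on the closed ball of radius $\rho/2$ about $\boldsymbol w$, where $\beta=2V/\rho$. Note that $\beta h\le1/3$.

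Up to time $h$, the flow stays within $\rho/6$ of $\boldsymbol w$, and its gradient norm lies between $e^{-1/3}g$ and $e^{1/3}g$. Thus $L(\Phi^h(\boldsymbol w))\le L(\boldsymbol w)-hg^2/2$. The output $\boldsymbol w'$ of the block satisfies

$$L(\boldsymbol w')\le L(\boldsymbol w)-\frac h2g^2+e^{1/3}g\delta+\frac\beta2\delta^2\le L(\boldsymbol w)-\frac h4g^2+\frac{3\delta^2}h .$$

In case (i), each block with $g>\varepsilon$ lowers $L$ by more than $h\varepsilon^2/8$, so its output stays in $\mathcal K$. The total decrease is at most $\Delta$, which gives the claim.

In case (ii),

$$L(\boldsymbol w')-L^*-\frac\varepsilon2\le\Big(1-\frac{\mu h}2\Big)\Big(L(\boldsymbol w)-L^*-\frac\varepsilon2\Big).$$

Hence $\boldsymbol w'\in\mathcal K$, and iterating gives the claim. ∎

### B. Proof of Theorem 1

No $\boldsymbol a_u$ is a multiple of $\boldsymbol\pi$. We can therefore choose $\boldsymbol b\perp\boldsymbol\pi$ with $\|\boldsymbol b\|_\infty\le1/2$ and $\bar b_u=\langle\boldsymbol b,\boldsymbol a_u\rangle\ne0$ for all $u$. Let $b_*=\min_u|\bar b_u|$.

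**1) A recursion.** Let $r\in\{1,2\}$ and $y_0=1$. Suppose that $y_{i+1}\ge e^{-t_i}y_i+c|t_i|^{r+1}$ with $|t_i|\le1$. If $y_{i+1}<y_i$, then $t_i>0$ and $ct_i^{r+1}\le t_iy_i$. In that case

$$y_{i+1}^{-1/r}\le(1+2t_i)\,y_i^{-1/r}\le y_i^{-1/r}+2c^{-1/r}.$$

The resulting inequality also holds when $y_{i+1}\ge y_i$. Hence

$$y_R\ge(1+2c^{-1/r}R)^{-r}.\tag{6}$$

**2) Balanced schedules.** Take $L_q(z)=\frac12(1-b_q)z^2-b_qz$ and $z_0=1$, so that $L=z^2/2$. A client with $\bar b_u=b$ maps $z\ge0$ to

$$\psi(b)=e^{-(1-b)t}(1+z)+\int_0^te^{-(1-b)s}\,ds-1 .$$

We have

$$\psi''(b)=t^2e^{-(1-b)t}(1+z)+\int_0^ts^2e^{-(1-b)s}\,ds .$$

For $|b|\le1/2$, this is at least $e^{-3/2}t^2$ when $0\le t\le1$, and at least $2t^2/3$ when $-1\le t\le0$. Thus $\psi''\ge t^2/5$.

A balanced round has $\sum_u\lambda_{u,i}\bar b_u=0$. Expanding $\psi$ at $b=0$ gives $z_{i+1}\ge e^{-t_i}z_i+b_*^2t_i^2/10$. Now apply (6) with $r=1$.

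**3) Forward schedules.** Take $\boldsymbol w_0=(0,1)$ and

$$L_q(x,y)=\tfrac12(x^2+y^2)-b_qx-\tfrac18(1-\cos x)\sin y .$$

These losses are $5/8$-strongly convex, and $L$ is minimized at the origin. The flow of client $u$ is

$$\dot x=\bar b_u-x+\tfrac18\sin x\sin y,\qquad\dot y=-y+\tfrac18(1-\cos x)\cos y .$$

The box $[-1,1]\times[0,1]$ is invariant under forward flows and averaging. Inside it, $\dot y\ge-y+x^2/40$.

Multiply the first equation by $s(t-s)$ and integrate by parts over $s\in[0,t]$, where $t\le1$. This gives

$$\frac{b_*t^3}6\le\Big(t+\frac{9t^2}{32}\Big)\int_0^t|x|\,ds\le2t^{3/2}\Big(\int_0^tx^2\,ds\Big)^{1/2}.$$

So $\int_0^tx^2ds\ge b_*^2t^3/144$. Every client therefore returns a second coordinate of at least $e^{-t}y+ct^3$, and so does their average. Apply (6) with $r=2$, together with $L-L^*\ge5y^2/16$.

**4) Remaining lower bounds.** For signed schedules, take $L_q=z^2/2$ and $z_0=1$, so that $z_R\ge e^{-R}$.

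If $\boldsymbol\pi$ lies outside the convex hull, separation gives a vector $\boldsymbol b\perp\boldsymbol\pi$ with all $\bar b_u\ge1$, after shifting by a constant vector and rescaling. For $L_q=z^2/2-b_qz$ and $z_0=1$, forward schedules keep $z\ge1$, while the optimum is $0$.

All these losses are entire and strongly convex, so the assumptions hold.

**5) Upper bounds.** Take $c_j>0$ in (2). The balanced round $\sum_jc_j\Phi_{u_j}^h$ equals $\Phi^h+O(h^2)$. Strang's block [15] visits $u_1,\dots,u_M,u_M,\dots,u_1$ with times $c_jh/2$ and equals $\Phi^h+O(h^3)$. Assumption 2 makes both estimates uniform on $\mathcal K$. Apply Lemma 1(ii) with $h$ a small multiple of $\varepsilon^{1/2}$ or $\varepsilon^{1/4}$, respectively. ∎

### C. Proof of Lemma 2

**1) Extrapolation weights.** Put $B=4d^2$. Let $\mathcal N\subset[0,b]$ be a finite set within distance $b/B$ of every point of $[0,b]$. For a real polynomial $f$ of degree below $d$, Markov's inequality gives $\max|f'|\le(2d^2/b)\max|f|$ on $[0,b]$. As in [25], it follows that

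$$\max_{[0,b]}|f|\le2\max_{\mathcal N}|f| .$$

By the Hahn–Banach theorem, any linear functional on these polynomials that is bounded by $\max_{[0,b]}|f|$ is a combination of evaluations on $\mathcal N$, with total absolute weight at most $2$. A basic solution of the linear program minimizing this weight uses at most $d$ nodes.

We apply this three times.

- For $f\mapsto f(0)$ on $[0,1/B]$, with nodes $1/N$, $B\le N\le B^2$, we obtain weights $\alpha_N$.
- For $f\mapsto f(0)$ on $[0,B]$, with nodes $I=1,\dots,B$, we obtain weights $\beta_I$.
- For $f\mapsto p\int_0^1y^{p-1}f(y)\,dy$ on $[0,\Lambda B]$, with nodes $z=\Lambda,2\Lambda,\dots,B\Lambda$, we obtain weights $\omega_z$.

Set $\gamma_z=\omega_z/(pz^p)$. Taking $f(y)=y^{j-p}$ shows that

$$\sum_z\gamma_zz^j=\frac1j\quad(p\le j<d),\qquad|\gamma_z|\le\frac2{p\Lambda^p}.\tag{7}$$

By linearity, these rules also apply to polynomials with coefficients in the algebra.

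**2) Polynomial dependence.** Call a formal series in $h$ *tame in $x$* if its $h^j$ coefficient is a polynomial in $x$ of degree at most $j$. Tameness is preserved by products, formal exponentials, formal logarithms and $h\partial_h$.

For a pencil $P$, the series $\log P(h,x)$ is tame and vanishes at $x=0$. Hence $x^{-1}\log P(h,x)$ is tame and equals $\Omega_P$ at $x=0$.

Form $E_x$ from $E$ by replacing each $\exp\Omega_P$ with $\exp(x^{-1}\log P(h,x))$. Then $Z_x=\log E_x$ is tame and $Z_0=\log E$. At $x=1/N$, the replacement is $P(h,1/N)^N$. Thus

$$W_{N,I}(h)=E_{1/N}(h)^I=\exp(IZ_{1/N})$$

is a word of at most $INn\le B^3n$ calls $G(ah)^{\pm1}$, each with $|a|\le A$.

The formula for the derivative of an exponential gives

$$W_{N,I}^{-1}\,h\partial_hW_{N,I}=I\,Y(h;1/N,I),\qquad Y(h;x,y)=\sum_{l\ge0}\frac{(-y)^l}{(l+1)!}\operatorname{ad}_{Z_x}^l(h\partial_hZ_x),\tag{8}$$

where $\operatorname{ad}_ZX=ZX-XZ$. Since $Z_x=O(h)$, the series $Y$ is tame in both $x$ and $y$. Also $Y(h;0,0)=h\partial_h\log E$.

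Write $\log E=\sum_{j\ge p}v_jh^j$. The first two rules give

$$\sum_{N,I}\alpha_N\beta_I\,Y(h;1/N,I)=\sum_{p\le j<d}jv_jh^j+O(h^d).$$

By (7),

$$\sum_{N,I,z}\alpha_N\beta_I\gamma_z\,Y(zh;1/N,I)=\log E(h)+O(h^d).\tag{9}$$

**3) The pencil.** Put $\xi_{N,I,z}=\alpha_N\beta_I\gamma_z/I$. Then $|\xi_{N,I,z}|\le8/(p\Lambda^p)\le\Lambda^{-p}$. Taking the at most $d^3$ triples in any fixed order, define

$$K(h,\sigma)=\prod_{N,I,z}W_{N,I}(zh)^{-1}\,W_{N,I}\big((1+\xi_{N,I,z}\sigma)zh\big).$$

Each pair of factors equals $1$ at $\sigma=0$. Thus $K$ is a pencil, and its tangent is the sum of the tangents of the pairs. By (8), that sum is the left side of (9).

The length of $K$ is at most $2d^3B^3n=128d^9n$. Its coefficients satisfy $|a_j|\le B\Lambda A$ and $|b_j|\le\Lambda^{-p}|a_j|$, which proves (4). No choice depended on $G$. ∎

### D. Proof of Theorem 2

We prove the following by induction on $k\ge1$.

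**Claim.** *For $0<s\le(2k+2)^{-320}$, Algorithm 1 returns a word $W$ of length at most $4374(k-1)^{200}$. Its times lie in $(-1,1)$, its times and signs do not depend on the basic curve, and $\|W-e^{sF}\|\le s^k$.*

Schwarz's lemma gives $\|G(t)-1\|\le|t|/2$. Hence $\|F\|\le1/2$ and $\|G(t)^{\pm1}-1\|\le|t|$. For complex times in the unit disc, it follows that

$$\Big\|\prod_jG(t_j)^{\pm1}-1\Big\|\le e^{\sum|t_j|}-1.\tag{10}$$

For $k=1$, the empty word works because $\|e^{sF}-1\|\le s$. Now let $k\ge2$.

**1) Sizes and heights.** By (5) and (4), $E_m=1+O(h^{p_m})$ for every $m\le r$, so each use of Lemma 2 is valid. Let $n_m$ and $A_m$ be the size and height of $E_m$. Then $n_0=4375$ and $A_0\le2^7$. Since $p_{m+1}\ge256$,

$$n_{m+1}\le p_{m+1}^{10}n_m,\qquad A_{m+1}\le p_{m+1}^3\,s^{-1/\nu_m}A_m .$$

Using $p_{m+1}=p_m^2$ and $\sum_m1/\nu_m\le1/3$, we obtain

$$n_m\le p_m^{20},\qquad A_m\le p_m^6\,s^{-1/3}.\tag{11}$$

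In particular, $K_m$ has length at most $p_{m+1}^{20}=\nu_m^{80}$.

The choice of $r$ gives $r\le k$ and $p_r\le(2k+2)^2$. Therefore

$$n_rA_r\le(2k+2)^{52}s^{-1/3}\le\tfrac13s^{-1/2}.\tag{12}$$

**2) The remainder.** Let $h$ be complex with $|h|<s^{1/2}$. By (10) and (12), a pencil of length $\ell$ in $E_r$ differs from $1$ by at most $2\ell A_r|h|$ for $|\sigma|\le1$. Cauchy's estimate gives the same bound for its tangent. Thus $E_r$ is holomorphic on this disc, and

$$\|E_r(h)-1\|\le e^{2n_rA_r|h|}-1\le e^{2/3}-1<1 .$$

Since $E_r-1$ vanishes to order $p_r$, Schwarz's lemma gives

$$\|E_r(s)-1\|\le s^{p_r/2}\le s^{k+1}.\tag{13}$$

**3) The recursive calls.** At stage $m$ we have $\Lambda^{p_m}=s^{-\nu_m}$. By (4), for $|\sigma|<1$ every time in $G_m(\sigma)$ has modulus at most

$$8p_{m+1}^2s^{-1/\nu_m}A_m\,s\le p_r^6s^{2/3}.$$

There are at most $p_r^{20}$ such times, so their moduli sum to at most $p_r^{26}s^{2/3}\le s^{1/2}/3$. By (10), $G_m$ is a basic curve. For real $\sigma\in(-1,1)$, it is a word in $G$ with times in $(-1,1)$. Moreover,

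$$s^{\nu_m}G_m'(0)=\Omega_m(s).$$

Put $k_m=\lfloor k/\nu_m\rfloor+1$. Then $k_m<k$, $s^{\nu_m}\le(2k_m+2)^{-320}$ and $\nu_mk_m\ge k+1$. The induction hypothesis, applied to $G_m$, gives

$$\|W_m-e^{\Omega_m(s)}\|\le s^{k+1}.\tag{14}$$

All times and signs are independent of $G$.

**4) The total error.** By construction,

$$e^{sF}=\Pi\,E_r(s),\qquad\Pi=S(s)\,e^{\Omega_0(s)}\cdots e^{\Omega_{r-1}(s)} .$$

The estimates in step 2 bound the norms of the factors of $\Pi$ by numbers that are at least $1$ and have product at most $e^{2n_rA_rs}\le2$. With $\eta=s^{k+1}$, (13) and (14) give

$$\|W-e^{sF}\|\le2\big((1+\eta)^r-1\big)+2\eta\le(4k+2)\eta\le s^k .$$

**5) The length.** For $k=2$ we have $r=0$, and the length is $4374$. For $k\ge3$, note that $k_m-1\le2(k-1)/\nu_m\le(k-1)/\sqrt{\nu_m}$. The length is therefore at most

$$4374\Big(1+\sum_m\nu_m^{80}(k_m-1)^{200}\Big)\le4374\Big(1+(k-1)^{200}\sum_m\nu_m^{-20}\Big)\le4374(k-1)^{200}.$$

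This proves the claim.

Finally, take $s=(2k+2)^{-320}$ and repeat $W$ exactly $1/s$ times. Both $W$ and $e^{sF}$ have norm at most $e^{2s}$. Hence

$$\|W^{1/s}-e^F\|\le e^2s^{k-1}\le2^{-k}\qquad(k\ge2),$$

and the total length is $O(k^{520})$. ∎

### E. Proof of Lemma 3

Fix $\boldsymbol w\in\mathcal K$ and put $v_j=|c_j|V$. Then $\|X_j\|\le v_j$ on $B(\boldsymbol w,\rho)$, and $X_j$ is $(2v_j/\rho)$-Lipschitz on the closed ball of radius $\rho/2$.

Let $\Psi_\zeta(\boldsymbol w)$ be the exact output of Algorithm 2 with $h$ replaced by a complex number $\zeta$. Write

$$\Psi_\zeta(\boldsymbol w)-\Phi^\zeta(\boldsymbol w)=\sum_l\boldsymbol r_l\zeta^l .$$

**1) High orders.** For $|\zeta|\le2h$, the rounds together move the model by at most $2nh\Gamma V=\rho/4$. Each implicit step is the fixed point of a contraction of the closed ball of radius $\rho/2$, with ratio at most $1/2$. All maps are therefore holomorphic in $\zeta$, and the difference above has norm at most $\rho/2$. Cauchy's estimate gives

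$$\sum_{l>k}\|\boldsymbol r_l\|h^l\le\tfrac12\rho2^{-k}.\tag{15}$$

**2) Low orders.** Let $B_l=B(\boldsymbol w,\rho(1-l/(2k)))$ for $0\le l\le k$. Let $\mathcal V$ be the Banach space of polynomials $f=\sum_{l\le k}\zeta^lf_l$, taken modulo $\zeta^{k+1}$, where $f_l:B_l\to\mathbb C^D$ is bounded and holomorphic. Its norm is $\sum_lh^l\sup_{B_l}\|f_l\|$.

Define an operator $\mathsf P_j(t)$ on $\mathcal V$ by expanding $f\circ\varphi_j^{t\zeta}$ in $\zeta$ and truncating. In both modes, $\varphi_j^\tau$ maps $B_{l+1}$ into $B_l$ when $|\tau|\le\rho/(2kv_j)$. Hence, for $i\ge1$, the $i$-th Taylor coefficient of $\tau\mapsto f_l\circ\varphi_j^\tau$ is bounded on $B_{l+1}$ by $(2kv_j/\rho)^i\sup_{B_l}\|f_l\|$. With $x_j=2khv_j/\rho$, this gives

$$\|\mathsf P_j(t)-1\|\le\frac{x_j}{1-x_j}\quad(|t|<1),\qquad\sum_jx_j=\frac k{4n}\le\frac14 .$$

Thus $G(t)=\mathsf P_1(t)\cdots\mathsf P_M(t)$ satisfies $\|G-1\|\le1/3$. It is a basic curve in the algebra of bounded operators on $\mathcal V$.

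Products of these operators, read from left to right, represent compositions in time order, and inverse operators represent inverse maps. Also $G'(0)f=\zeta f'\sum_jX_j$, where $f'$ is the spatial derivative. Hence $\exp(G'(0))f$ is the truncated Lie series of $f\circ\Phi^\zeta$.

Apply (3) to $f(\boldsymbol z)=\boldsymbol z-\boldsymbol w$, which has norm $\rho$, and evaluate at $\boldsymbol z=\boldsymbol w$. We obtain

$$\sum_{l\le k}\|\boldsymbol r_l\|h^l\le\rho2^{-k}.\tag{16}$$

**3) Inexact rounds.** At $\zeta=h$, the exact and perturbed trajectories stay within $\rho/8+\rho2^{-k}<\rho/4$ of $\boldsymbol w$. A round of client $u_j$ enlarges their distance by a factor of at most $(1-2hv_j/\rho)^{-1}$. The numbers $2hv_j/\rho$ sum to $1/4$ over the block, so the product of these factors is at most $4/3$.

The execution errors therefore contribute at most $\frac43\rho2^{-k}$. Together with (15) and (16), the total error is below $3\rho2^{-k}$.

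The iteration for an implicit step contracts by at least $1/2$. It reaches the required accuracy in $O(k+\ln(Mn))=O(k+\ln M)$ gradient evaluations. ∎
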